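# Comparing Population Metrics under Local Differential Privacy: What Else the Collector Must Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

An A/B test is run to compare one metric across two populations. Local differential privacy (LDP) limits what the data collector learns about each user in such a test. It does not limit what else the collector learns about the populations. The one-bit test of Ding, Nori, Li, and Allen does provide such a limit, because its reports depend on a population only through its mean. We ask which other metrics can be compared in this way. The *surplus* of a test is the number of exact records that a simulator needs, in addition to the two metric values, to reproduce the collector's view. For every smooth function of finitely many means without critical points, and every number of rounds, we determine up to constant factors the least surplus needed to detect a gap $\theta$. With unrestricted interaction, only three answers occur. The surplus is zero for monotone functions of one mean, $\Theta(\ln(1/\theta))$ for the other metrics with convex level sets, such as ratios, and $\Theta(1/\theta)$ for all the rest, such as the variance. The upper bounds use one LDP bit per user. The lower bounds hold for fully interactive protocols with any number of users, private or not. For the median of a population with a Lipschitz density, the answer is $\Theta(\ln^{3/2}(1/\theta))$.

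## 1 Introduction

Users who join an experiment usually supply data for a stated purpose, such as finding out whether a new feature changes average usage. LDP (Duchi, Jordan, and Wainwright 2013) protects each of them from an untrusted collector. With enough users, however, the collector can still estimate population features that have nothing to do with that purpose.

Ding et al. (2018) compare two population means from one LDP bit per user. The law of this bit depends only on the population mean (their Proposition 5), and so the variance cannot be recovered from it (their Proposition 3). In their paper, the second fact is an obstacle to running a $t$-test. It can also be read as a guarantee: however many users take part, the collector learns nothing about either population except the metric under test.

In this paper, we ask whether other metrics admit such a guarantee. Can variances be compared without learning the means? Can click-through rates be compared without learning the number of impressions? If not, how much extra must be learned?

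We measure the extra knowledge in exact records. A test has *surplus* at most $k$ if the collector's view can be simulated from the two true metric values and $k$ exact records from each population. A surplus of order $\theta^{-2}$ is no restriction at all, since that many records suffice to detect a gap $\theta$ directly.

**Challenges and our contributions.** We treat all smooth functions of finitely many means that have no critical point. Such a metric is *linear* if it is a monotone function of one mean, *flat* if it is not linear but has convex level sets, and *curved* otherwise. Theorems 1–3 give the order of the least surplus:

| Type | Example | One round | $R$ rounds, $2\le R\le\lceil\ln\frac1\theta\rceil$ | Unrestricted rounds |
|---|---|---|---|---|
| linear | mean | $0$ | $0$ | $0$ |
| flat | ratio of means | $\theta^{-2}$ | $R\,\theta^{-2/R}$ | $\ln(1/\theta)$ |
| curved | variance | $\theta^{-2}$ | $\theta^{-1}$ | $\theta^{-1}$ |

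The constants do not depend on the privacy budget $\varepsilon$. Lowering $\varepsilon$ therefore does not change the order of the least surplus.

Our first lower bound, which is *mixture-based*, handles curved metrics. A protocol that cannot tell two populations apart also cannot tell them from their mixture, and the mixture may have a different metric value.

This argument says nothing about flat metrics, which are the main difficulty. Near any one population, a flat metric can be measured by a query that is blind to everything else. But that query depends on the unknown metric value. Our second lower bound, which is *tracking-based*, shows that the search for the right query has an unavoidable cost. The proof must also handle protocols that question a user repeatedly, since a follow-up question can measure a ratio directly.

A *refinement-based LDP test* matches both bounds. It uses the same one-bit mechanism, and the same order of sample size, as the mean test of Ding et al. The tracking argument also applies outside the table, and gives the tight order $\ln^{3/2}(1/\theta)$ for medians (Theorem 4).

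**Related work.** Later work on LDP two-sample testing (Mun, Kwak, and Kim 2024; Kent, Berrett, and Yu 2025) and on functional estimation (Duchi and Ruan 2024; Steinberger 2024; Issartel 2026) optimizes accuracy or sample size. Our test refines a pilot estimate, as do the two-stage estimators of Duchi and Ruan and of Steinberger. What is new here is the bound on what such a procedure reveals.

The closest question we know is that of Nageswaran and Narayan (2022). They limit how well a distribution can be estimated from randomized responses, given that a function of each individual record must be recoverable. Our target is a population metric, and our protocols are interactive.

The definition of surplus follows knowledge complexity (Goldreich and Petrank 1999) and zero-knowledge privacy (Gehrke, Lui, and Pass 2011), whose simulator may also receive a few random records. We give the simulator the metric values as well.

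Under mild regularity, convex level sets characterize the statistics that can be elicited by a scoring rule (Osband 1985; Lambert, Pennock, and Shoham 2008). The table gives this condition a quantitative meaning for data collection.

We use several known techniques. The product form of transcripts comes from communication complexity (Bar-Yossef et al. 2004); see Duchi and Rogers (2019) and Joseph et al. (2019) for fully interactive LDP. A logarithmic cost for locating a root appears in Lai and Robbins (1979). Our proof of the tracking bound uses the Hellinger process (Jacod and Shiryaev 2003) and a coding argument in the style of Rissanen (1984).

## 2 Preliminaries

Each user holds a record $x\in\Sigma$, drawn independently from the control population $\mathbf A$ or the treatment population $\mathbf B$. A *metric* is a real function $T$ on a class $\mathcal P$ of populations. All spaces are standard Borel, and ties are broken by a fixed measurable rule. We write TV for total variation distance and $|\cdot|$ for the Euclidean norm.

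**Local protocols.** A protocol has finitely many users and $R$ rounds. The transcript $\tau_0$ consists of the collector's coins. In round $j$, the users independently send messages, possibly empty. The law of each message depends on its sender's record and on $\tau_{j-1}$. Appending these messages gives $\tau_j$. A user who keeps private coins between rounds fits this description, since she can redraw them from their conditional law.

We write $\Pi_{\mathbf A,\mathbf B}$ for the law of $\tau_R$. Our lower bounds assume nothing further, so they also cover hybrid protocols in which some users send exact data.

**Problem statement: tests with small surplus.** Fix $\alpha,\beta,\gamma>0$ with
$$\delta=1-\alpha-\beta-2\gamma>0 .$$
A *$\theta$-test* is a protocol with a decision rule based on $\tau_R$. For all $\mathbf A,\mathbf B\in\mathcal P$, it must reject with probability at most $\alpha$ if $T(\mathbf A)=T(\mathbf B)$, and with probability at least $1-\beta$ if $|T(\mathbf A)-T(\mathbf B)|\ge\theta$.

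**Definition 1 (Surplus).** A protocol has *surplus at most $k$* if there is a randomized simulator with the following property for all $\mathbf A,\mathbf B\in\mathcal P$. Given $T(\mathbf A)$, $T(\mathbf B)$, and $k$ independent records from each population, its output law is within TV distance $\gamma$ of $\Pi_{\mathbf A,\mathbf B}$.

Thus any inference about the populations from the transcript can be made from the simulator's input, with success probability smaller by at most $\gamma$. In particular, if $T(\mathbf A)=T(\mathbf A')$ and $T(\mathbf B)=T(\mathbf B')$, then
$$\mathrm{TV}(\Pi_{\mathbf A,\mathbf B},\Pi_{\mathbf A',\mathbf B'})\le 2\gamma+\mathrm{TV}(\mathbf A^k\times\mathbf B^k,\ \mathbf A'^k\times\mathbf B'^k).\tag{1}$$
We usually bound the last term by $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\le\chi^2$.

**Smooth metrics.** Let $g:\Sigma\to\mathbb R^d$ be bounded and measurable, scaled so that $|g|\le1$. Let $K$ be a compact convex subset of the convex hull of $g(\Sigma)$, with nonempty interior. A *smooth metric* is
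$$T(\mathbf P)=f(\mathbb E_{\mathbf P}\,g)\quad\text{on}\quad\mathcal P=\{\mathbf P:\mathbb E_{\mathbf P}\,g\in K\},$$
where $f$ is $C^2$ near $K$ and $\nabla f\neq0$ on $K$. Put $N=\nabla f/|\nabla f|$ and $H=\nabla^2f$.

The metric is *linear* if $N$ is constant on $K$. It is *flat* if it is not linear and all level sets of $f$ in $K$ are convex. Otherwise it is *curved*.

Unless stated otherwise, positive constants $c,C$, and those in asymptotic notation, depend only on the metric and on $\alpha,\beta,\gamma$. Their values may change from line to line.

**Proposition 1.** *i) If $T$ is linear or flat, then for all $u,y\in K$,*
$$|f(u)-f(y)-\langle\nabla f(y),u-y\rangle|\le C\,|u-y|\,|f(u)-f(y)|,\tag{2}$$
$$|N(u)-N(y)|\le C\,|f(u)-f(y)|.\tag{3}$$
*ii) If $T$ is curved, there is an interior point $u_0$ of $K$ such that, for all small $s>0$, some $u_s$ satisfies*
$$|u_s-u_0|\le Cs,\qquad f(u_s)=f(u_0),\qquad \left|f\left(\tfrac{u_0+u_s}2\right)-f(u_0)\right|\ge cs^2 .$$

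**Proof:** See Appendix A. ∎

Points near an interior point $u_0$ of $K$ can be realized by an affine family of populations. Take a simplex in $K$ with $u_0$ in its interior, choose a population realizing each vertex, and mix these with barycentric weights. This gives
$$\mathbf P_u=(1+\langle h,u-u_0\rangle)\,\mathbf P_{u_0},\qquad\mathbb E_{\mathbf P_u}g=u.\tag{4}$$
The function $h:\Sigma\to\mathbb R^d$ is bounded because all weights at $u_0$ are positive.

**Building block: 1-bit queries.** Let $\lambda=(e^\varepsilon-1)/(e^\varepsilon+1)$. The mechanism $\mathfrak M_{\varepsilon,m}$ of Ding, Kulkarni, and Yekhanin (2017) maps $x\in[0,m]$ to a bit with mean $1/(e^\varepsilon+1)+\lambda x/m$. It is $\varepsilon$-LDP: changing the input changes each output probability by a factor of at most $e^\varepsilon$.

To *query* a function $\varphi:\Sigma\to[-1,1]$ with *precision* $p\ge1$, we ask $n=\lceil4p/\lambda^2\rceil$ new users to send $\mathfrak M_{\varepsilon,4}(2+\varphi(x))$. If their average bit is $\bar z$, the *answer* is $(4\bar z-2)/\lambda$.

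**Proposition 2.** *The law of the bits depends only on $\mu=\mathbb E\varphi$. The answer has mean $\mu$ and variance at most $1/p$. The KL divergence between the laws for $\mu$ and $\mu'$ is at most $2p(\mu-\mu')^2$.*

**Proof:** Each bit has mean $\frac12+\frac{\lambda\mu}4\in[\frac14,\frac34]$. So the variance of the answer is at most $4/(n\lambda^2)$, and the $\chi^2$ divergence per bit is at most $\lambda^2(\mu-\mu')^2/3$. Now use $4p\le n\lambda^2\le5p$. ∎

This settles linear metrics. For them, $f(u)-f(y)$ equals $\langle N,u-y\rangle$ times a factor in $[c,C]$. One query of $\langle N,g\rangle$ per population, with precision $C/\theta^2$, therefore gives a $\theta$-test whose transcript law is determined by $T(\mathbf A)$ and $T(\mathbf B)$. This is essentially the transformation-based test of Ding et al. (2018).

**Building block: product form of transcripts.** Let $\Pi_0$ and $\mathbb E_0$ refer to a run in which every record is drawn from a reference population $\mathbf P_0$.

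**Proposition 3.** *Suppose the record $x_i$ of user $i$ has density $h_i$ with respect to $\mathbf P_0$, and put $q_{ij}=\mathbb E_0[h_i(x_i)\mid\tau_j]$. Then $\tau_j$ has density $\prod_iq_{ij}$ with respect to $\Pi_0$. Given $\tau_{j-1}$, the messages of round $j$ are independent, and $q_{ij}$ depends only on the message of user $i$. That message has density $q_{ij}/q_{i,j-1}$ relative to its conditional law under $\Pi_0$.*

**Proof:** Suppose the records are independent given $\tau_{j-1}$, as they are for $j=1$. Then the pairs (record, new message) are conditionally independent across users. So the records stay independent given $\tau_j$, and the conditional law of $x_i$ is updated by the message of user $i$ alone. The density of $\tau_j$ is $\mathbb E_0[\prod_ih_i(x_i)\mid\tau_j]$, which therefore factorizes. Dividing by the density of $\tau_{j-1}$ gives the last claim. ∎

## 3 Mixture-based Lower Bound

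We begin with a property of all local protocols: a mixture of two populations is no easier to distinguish from one of them than the other population is.

**Proposition 4.** *For any populations $\mathbf A,\mathbf A',\mathbf B$ and $\mathbf M=(\mathbf A+\mathbf A')/2$,*
$$\mathrm{TV}(\Pi_{\mathbf A,\mathbf B},\Pi_{\mathbf M,\mathbf B})\le\mathrm{TV}(\Pi_{\mathbf A,\mathbf B},\Pi_{\mathbf A',\mathbf B}).$$

**Proof:** Apply Proposition 3 with $\mathbf P_0=(\mathbf A+\mathbf A'+\mathbf B)/3$. Let $\pi_{\mathbf A},\pi_{\mathbf A'},\pi_{\mathbf M}$ be the three transcript densities. Each factor of $\pi_{\mathbf M}$ is the average of the corresponding factors of the other two. Hence
$$\pi_{\mathbf M}\ge\sqrt{\pi_{\mathbf A}\pi_{\mathbf A'}}\ge\min(\pi_{\mathbf A},\pi_{\mathbf A'}).$$
So $\min(\pi_{\mathbf A},\pi_{\mathbf M})\ge\min(\pi_{\mathbf A},\pi_{\mathbf A'})$. The integral of the minimum of two densities is one minus their TV distance. ∎

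**Theorem 1.** *If $T$ is curved and $\theta$ is small enough, every $\theta$-test has surplus $\Omega(1/\theta)$.*

**Proof:** Use Proposition 1 ii) with $s=C\sqrt\theta$, and take $\mathbf A=\mathbf P_{u_0}$ and $\mathbf A'=\mathbf P_{u_s}$ from (4). For a suitable $C$, their mixture satisfies $|T(\mathbf M)-T(\mathbf A)|\ge\theta$. Also $T(\mathbf A')=T(\mathbf A)$ and $\chi^2(\mathbf A'\|\mathbf A)=O(\theta)$. If the surplus is at most $k$, Proposition 4 and (1) give
$$1-\alpha-\beta\le\mathrm{TV}(\Pi_{\mathbf A,\mathbf A},\Pi_{\mathbf M,\mathbf A})\le\mathrm{TV}(\Pi_{\mathbf A,\mathbf A},\Pi_{\mathbf A',\mathbf A})\le2\gamma+O(\sqrt{k\theta}).\tag{5}$$
Since $\delta>0$, the claim follows. ∎

## 4 Tracking-based Lower Bound

For a flat metric, mixing populations with equal metric values leaves the value unchanged, so a different obstruction is needed.

Consider the ratio $T=u_1/u_2$. The query $g_1-tg_2$ has mean $(T-t)u_2$, which is free of $u_2$ only when $t=T$. A test with small surplus must therefore keep its queries close to the true ratio in every round. But a protocol whose queries always anticipate the ratio cannot learn much about it from the answers.

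The next definition isolates the geometry that makes this argument work.

**Definition 2 (Fan).** Let $0<\kappa\le1$, $0<r\le\frac1{100}$, $0<s\le\frac1{10}$, and $I=[-r,r]$. A *$(\kappa,r,s)$-fan* for $T$ consists of a population $\mathbf P_0$, two functions $\xi,\zeta:\Sigma\to[-1,1]$ with mean zero under $\mathbf P_0$, and a $C^1$ function $\phi$ on $I$. The populations
$$\mathbf P_t=(1+t\zeta)\mathbf P_0,\qquad\mathbf P'_t=\big(1+t\zeta+s(\xi+\phi(t)\zeta)\big)\mathbf P_0$$
must lie in $\mathcal P$, and for all $t,t'\in I$:

- i) $T(\mathbf P'_t)=T(\mathbf P_t)$;
- ii) $|T(\mathbf P_t)-T(\mathbf P_{t'})|\ge\kappa|t-t'|$;
- iii) $|\phi(t)|\le\kappa/10$ and $|\phi'(t)|\ge\kappa$.

Condition iii) says that the direction which must stay hidden turns as the metric changes.

**Proposition 5.** *Let $T$ be any metric with a $(\kappa,r,s)$-fan. Suppose an $R$-round $\theta$-test has surplus at most $k$, where $k\,\chi^2(\mathbf P'_t\|\mathbf P_t)\le(\delta/8)^2$ for all $t\in I$. Then*
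$$\frac r\theta\le C\min\left\{e^{C/s^2},\ \Big(C+\frac C{Rs^2}\Big)^{R/2}\right\},$$
*where $C$ depends only on $\kappa$ and $\delta$.*

**Proof:** See Appendix B. ∎

**Theorem 2.** *Let $T$ be flat or curved, let $\theta$ be small enough, and put $\bar R=\min\{R,\lceil\ln(1/\theta)\rceil\}$. Every $R$-round $\theta$-test has surplus $\Omega(\bar R\,\theta^{-2/\bar R})$. In particular, every $\theta$-test has surplus $\Omega(\ln(1/\theta))$.*

**Proof:** We first construct a fan. The derivative of $N$ is $H/|\nabla f|$ followed by projection onto $N^\perp$. As $N$ is not constant, there are an interior point $u_0$ and a vector $v\perp\nabla f(u_0)$ with $H(u_0)v\ne0$. Choose $w$ orthogonal to neither $\nabla f(u_0)$ nor $H(u_0)v$.

With $h$ as in (4), put $\mathbf P_0=\mathbf P_{u_0}$, $\xi=\langle h,v\rangle$, and $\zeta=\langle h,w\rangle$. Scale $v$ and $w$ so that $|\xi|,|\zeta|\le1$. The $C^1$ function
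$$G(t,s,p)=\int_0^1\big\langle\nabla f\big(u_0+tw+\sigma s(v+pw)\big),\,v+pw\big\rangle\,d\sigma$$
satisfies
$$s\,G(t,s,p)=f(u_0+tw+s(v+pw))-f(u_0+tw).$$
At the origin we have $G=0$, $\partial_pG=\langle\nabla f(u_0),w\rangle\ne0$, and $\partial_tG=\langle H(u_0)v,w\rangle\ne0$. The implicit function theorem gives a $C^1$ solution $p=\phi(t,s)$ of $G=0$, with $\phi(0,0)=0$ and $\partial_t\phi(0,0)\ne0$. By continuity, there are constants $\kappa,r,s_0$ such that $\phi(\cdot,s)$ defines a $(\kappa,r,s)$-fan for every $s\in(0,s_0]$.

Let the surplus be at most $k$. Since $\chi^2(\mathbf P_t'\|\mathbf P_t)\le2s^2$, Proposition 5 applies with $s=c/\sqrt{k+1}$. Its first bound gives $k\ge c\ln(1/\theta)$ for small $\theta$. This proves the theorem for $R\ge\lceil\ln(1/\theta)\rceil$, where $\theta^{-2/\bar R}\le e^2$.

Its second bound, raised to the power $2/R$, gives $R+k+1\ge cR\theta^{-2/R}$. For $R\le\lceil\ln(1/\theta)\rceil$, the left side is $O(k)$ by the first bound. ∎

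## 5 Refinement-based LDP Test

We now match both lower bounds. The test first forms a coarse estimate of all $d$ means. After that, it queries only in the direction normal to the current estimated level set, with geometrically increasing precision.

---

**Algorithm 1: Refinement-based LDP Test**

**Null hypothesis:** $T(\mathbf A)=T(\mathbf B)$.

**Parameters:** gap $\theta$, rounds $R$, budget $\varepsilon$, and a small constant $c_0$. Put $\omega=\theta^{1/R}$, $\rho=c_0\omega$, $p_j=(c_0\omega^j)^{-2}$, and $\eta_0=\min(\alpha,\beta,\gamma)/8$.

Run lines 1–3 on the two populations in parallel.

1. Query each coordinate of $g$ with precision $dp_1/\eta_0$. Let $y_1$ be the projection of the answers onto $K$.
2. Let $K_1=\{y\in K:|y-y_1|\le\rho\}$.
3. For $j=2,\dots,R$, with $y=y_{j-1}$:
   - Query $\langle N(y),g\rangle$ with precision $p_j$, obtaining $\hat\mu_j$.
   - Put $\hat f_j=f(y)+|\nabla f(y)|\,(\hat\mu_j-\langle N(y),y\rangle)$.
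   - Choose $y_j\in K_1$ with $f(y_j)$ nearest to $\hat f_j$.
4. Reject if and only if the two values of $f(y_R)$ differ by at least $\theta/2$.

---

Each user sends one bit through $\mathfrak M_{\varepsilon,4}$, so the test is $\varepsilon$-LDP.

**Theorem 3.** *Let $\theta\le1/e$. Suppose $T$ is flat and $R\le\lceil\ln(1/\theta)\rceil$, or $T$ is curved and $R\le2$. For a small enough constant $c_0$, Algorithm 1 is a $\theta$-test with $O(\lambda^{-2}\theta^{-2})$ users and surplus $O(R\,\theta^{-2/R})$.*

**Proof:** We have $\omega\le e^{-1/2}$, so $\sum_jp_j=O(\theta^{-2})$. This bounds the number of users.

*Significance and power.* Consider one population, with $u=\mathbb Eg$. Call round 1 *good* if $|y_1-u|\le\rho$. By Proposition 2 and Markov's inequality, it is good with probability at least $1-\eta_0$.

Condition on a good round 1. Put $e_j=|f(y_j)-f(u)|$, and let $\|\cdot\|$ denote the conditional $L^2$ norm. Let $C_0\ge1$ bound $|\nabla f|$, the norm of $H$, and, in the flat case, the constant in (2). We claim that if $4C_0c_0\le1$, then
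$$\|e_j\|\le2C_0c_0\,\omega^j.\tag{6}$$

For $j=1$ we have $e_1\le C_0\rho$. For $j\ge2$, the set $f(K_1)$ is an interval containing $f(u)$, so $e_j\le|\hat f_j-f(u)|$. The difference $\hat f_j-f(u)$ consists of a Taylor remainder at $y_{j-1}$ and a noise term of norm at most $C_0c_0\omega^j$.

In the flat case, $|y_{j-1}-u|\le2\rho$. By (2) and induction, the remainder has norm at most $2C_0\rho\|e_{j-1}\|\le C_0c_0\omega^j$. In the curved case, $j=2$ and the remainder is at most $C_0\rho^2\le C_0c_0\omega^2$. This proves (6).

Since $\omega^R=\theta$, we can fix $c_0$ so that $e_R\ge\theta/4$ has conditional probability at most $\eta_0$. Both final errors are then below $\theta/4$ with probability at least $1-4\eta_0$, and in that event the decision is correct.

*Surplus.* The simulator treats the populations separately. It computes the average $\bar u$ of $g$ over its $k$ records. It then finds the point $\tilde u$ nearest to $\bar u$ in the known level set $\{y\in K:f(y)=f(u)\}$. Finally, it runs the algorithm, generating all bits as if $\mathbb Eg=\tilde u$. The error $D=|\tilde u-u|$ is at most $2|\bar u-u|$, so $\mathbb ED^2\le4/k$.

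Fix $\tilde u$. We compare the real and simulated runs first on round 1, and then conditionally on round 1. By Proposition 2, the chain rule, and Pinsker's inequality, their TV distance is at most
$$\frac{CD}\omega+\eta_0+\sup_{\text{good round 1}}\Big(\sum_{j=2}^Rp_j\,\big\|\langle N(y_{j-1}),u-\tilde u\rangle\big\|^2\Big)^{1/2},\tag{7}$$
where the norms refer to the real run.

In the flat case, (2) gives $\langle N(u),u-\tilde u\rangle=0$. Then (3) gives $|\langle N(y_{j-1}),u-\tilde u\rangle|\le Ce_{j-1}D$. By (6), each summand in (7) is at most $CD^2/\omega^2$. So (7) is at most $\eta_0+C\sqrt R\,D/\omega$.

In the curved case, the sum is empty if $R=1$. If $R=2$, then $f(\tilde u)=f(u)$ gives $|\langle N(u),u-\tilde u\rangle|\le CD^2$. Hence $|\langle N(y_1),u-\tilde u\rangle|\le C(\rho D+D^2)$. So (7) is at most $\eta_0+C(D/\omega+D^2/\omega^2)$.

Now average over the simulator's records. In both cases, $k=\lceil C'R/\omega^2\rceil$ with a large constant $C'$ makes the distance at most $\gamma/2$. Adding the errors for the two populations completes the proof. ∎

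**How to use Theorem 3.** For a curved metric, two rounds already give the optimal order, by Theorem 1. For a flat metric, further rounds keep helping until $R$ is of order $\ln(1/\theta)$, and Theorem 2 shows that the whole tradeoff is optimal. In both cases, reducing the surplus costs only a constant factor in users relative to the one-round test.

### 5.1 Extension to Medians

The median has convex level sets, but it is not a function of finitely many means. Threshold queries near the median reveal the density there. Reproducing this information from exact records is a nonparametric problem, and the rate changes accordingly.

**Theorem 4.** *Let $T$ be the median on the class of populations on $[0,1]$ with a 1-Lipschitz density. With unrestricted rounds, the least surplus of a $\theta$-test is $\Theta(\ln^{3/2}(1/\theta))$ as $\theta\to0$. It is attained by an $\varepsilon$-LDP test with $O(\ln(1/\theta))$ rounds and $O(\lambda^{-2}\theta^{-2})$ users, each sending one bit.*

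**Proof:** See Appendix C. ∎

## 6 Examples

**Variance.** Take $g$ proportional to $(x,x^2)$ on $[0,m]$. The variance is then a curved metric, and Section 3 can be made explicit.

Let $\mathbf A,\mathbf A'$ have equal variances and means at least $2\sqrt\theta$ apart. Their mixture has variance larger by at least $\theta$. As in (5), every $\theta$-test satisfies
$$\mathrm{TV}(\Pi_{\mathbf A,\mathbf A},\Pi_{\mathbf A',\mathbf A})\ge1-\alpha-\beta.$$
So means can be compared with the variances completely hidden, but every variance test distinguishes every such pair of means.

For $\theta\le m^2/4$, take the two populations on $\{0,m\}$ with mass $\frac12\pm\sqrt\theta/m$ at $m$. Their Hellinger affinity is $\sqrt{1-4\theta/m^2}$, so $\mathrm{TV}(\mathbf A^k,\mathbf A'^k)\le\sqrt{4k\theta}/m$. By (1), the surplus is at least $\delta^2m^2/(4\theta)$.

A test built on the two-bit variance estimator of Ding et al. (2018) has one round, and therefore has surplus $\Omega(\theta^{-2})$. A second round brings the surplus down to $\Theta(\theta^{-1})$.

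**Ratios.** The function $u_1/u_2$, with $u_2$ bounded away from zero, is flat. This covers click-through rates and average usage among active users. It also covers $\mathbb E[x^2]/\mathbb E[x]$, which uses the same two moments as the variance but needs only logarithmic surplus.

## 7 Conclusion

We have determined how much a local test must reveal beyond the metric that it compares. Among smooth metrics, only monotone functions of one mean can be compared with bounded surplus as the gap shrinks. The other metrics with convex level sets need logarithmic surplus, and all remaining ones need surplus of order $1/\theta$. The one-bit mechanism attains the optimal order in every case and for every number of rounds. We have not optimized the constants or their dependence on $d$. Vector-valued metrics, and the round tradeoff for medians, remain open.

## References

Bar-Yossef, Z.; Jayram, T. S.; Kumar, R.; and Sivakumar, D. 2004. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68.

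Ding, B.; Kulkarni, J.; and Yekhanin, S. 2017. Collecting telemetry data privately. In *NIPS*.

Ding, B.; Nori, H.; Li, P.; and Allen, J. 2018. Comparing population means under local differential privacy: with significance and power. In *AAAI*. arXiv:1803.09027.

Duchi, J. C.; Jordan, M. I.; and Wainwright, M. J. 2013. Local privacy and statistical minimax rates. In *FOCS*.

Duchi, J. C., and Rogers, R. 2019. Lower bounds for locally private estimation via communication complexity. In *COLT*.

Duchi, J. C., and Ruan, F. 2024. The right complexity measure in locally private estimation: It is not the Fisher information. *Ann. Statist.* 52.

Gehrke, J.; Lui, E.; and Pass, R. 2011. Towards privacy for social networks: A zero-knowledge based definition of privacy. In *TCC*.

Goldreich, O., and Petrank, E. 1999. Quantifying knowledge complexity. *Comput. Complexity* 8.

Issartel, Y. 2026. Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums. arXiv:2611.25063.

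Jacod, J., and Shiryaev, A. N. 2003. *Limit Theorems for Stochastic Processes*. Springer, second edition.

Joseph, M.; Mao, J.; Neel, S.; and Roth, A. 2019. The role of interactivity in local differential privacy. In *FOCS*.

Kent, A.; Berrett, T. B.; and Yu, Y. 2025. Locally differentially private two-sample testing. arXiv:2505.24811.

Lai, T. L., and Robbins, H. 1979. Adaptive design and stochastic approximation. *Ann. Statist.* 7.

Lambert, N. S.; Pennock, D. M.; and Shoham, Y. 2008. Eliciting properties of probability distributions. In *EC*.

Mun, J.; Kwak, S.; and Kim, I. 2024. Minimax optimal two-sample testing under local differential privacy. arXiv:2411.09064.

Nageswaran, A., and Narayan, P. 2022. Distribution privacy under function recoverability. *IEEE Trans. Inf. Theory* 68.

Osband, K. 1985. *Providing Incentives for Better Cost Forecasting*. Ph.D. thesis, University of California, Berkeley.

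Rissanen, J. 1984. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory* 30.

Steinberger, L. 2024. Efficiency in local differential privacy. *Ann. Statist.* 52. arXiv:2301.10600.

## Appendix A: Proof to Proposition 1

Consider the condition
$$\langle v,H(u)v\rangle=0\quad\text{whenever }u\in K\text{ and }v\perp\nabla f(u).\tag{8}$$
We show that (8) implies convex level sets together with (2)–(3), and that its failure implies the conclusion of ii). That conclusion exhibits a nonconvex level set, so both parts follow.

Suppose (8) holds. By polarization, $\langle v,Hv'\rangle=0$ for all $v,v'\perp N$. Splitting any vector $z$ into its components along $N$ and $N^\perp$ gives, throughout $K$,
$$|\langle z,Hz\rangle|\le C|z|\,|\langle\nabla f,z\rangle|,\qquad|\partial_zN|\le C|\langle\nabla f,z\rangle|.$$
Put $z=u-y$ and $F(\sigma)=f(y+\sigma z)$ for $\sigma\in[0,1]$. Then $|F''|\le C|z||F'|$. By Grönwall's inequality, either $F'\equiv0$, or $F'$ has constant sign and any two of its values have ratio at most $e^{C|z|}$.

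In particular, $F(0)=F(1)$ forces $F$ to be constant, so the level sets are convex. The mean value theorem gives
$$|F(1)-F(0)-F'(0)|\le(e^{C|z|}-1)\,|F(1)-F(0)|,$$
which implies (2) because $|z|\le2$. Finally, $|N(u)-N(y)|\le C\int_0^1|F'|=C|F(1)-F(0)|$, which is (3).

Suppose (8) fails. By continuity, it fails at an interior point $u_0$, for some vector $v$. The implicit function theorem gives a curve $u_s=u_0+sv+o(s)$ in the level set of $u_0$. Taylor's formula gives
$$f(u_0)+f(u_s)-2f\left(\tfrac{u_0+u_s}2\right)=\tfrac{s^2}4\big(\langle v,H(u_0)v\rangle+o(1)\big),$$
which proves the conclusion of ii). ∎

## Appendix B: Proof to Proposition 5

Put $\eta=\delta/8$. In this appendix, constants depend only on $\kappa$ and $\delta$. We may assume that $\theta/r$ is below a small constant, since the claim is trivial otherwise.

Let $\Pi_t$ and $\mathbb E_t$ refer to the run in which both populations are $\mathbf P_t$. Let $\Pi'_t$ refer to the run in which both are $\mathbf P'_t$. By (1),
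$$\mathrm{TV}(\Pi_t,\Pi'_t)\le2\gamma+\eta.\tag{9}$$

Define
$$a_{ij}=\mathbb E_0[\xi(x_i)\mid\tau_j],\qquad b_{ij}=\mathbb E_0[\zeta(x_i)\mid\tau_j].$$
These lie in $[-1,1]$ and do not depend on $t$. For $t\in I$, put
$$q_{ij}=1+tb_{ij},\qquad X_{ij}=\frac{a_{ij}+\phi(t)b_{ij}}{q_{ij}},\qquad Y_{ij}=\frac{b_{ij}}{q_{ij}}.$$
Then $0.99\le q_{ij}\le1.01$ and $|X_{ij}|,|Y_{ij}|\le1.2$. By Proposition 3,
$$\frac{d\Pi_t}{d\Pi_0}=\prod_iq_{iR},\qquad\Lambda:=\frac{d\Pi'_t}{d\Pi_t}=\prod_i(1+sX_{iR}).$$

By Bayes' rule, $X_{ij}$ and $Y_{ij}$ are the $\mathbb E_t$-conditional expectations, given $\tau_j$, of $(\xi+\phi(t)\zeta)/(1+t\zeta)$ and $\zeta/(1+t\zeta)$ evaluated at $x_i$. So under $\Pi_t$ they are martingales in $j$, starting at zero. We write $\Delta X_{ij}=X_{ij}-X_{i,j-1}$, and similarly for the other sequences.

**Step 1: The transcript locates $t$.** Put $W=\sum_ib_{iR}^2$. Fix $t$, and choose $z_0=\pm\theta/\kappa$ with $t+z_0\in I$. For $|z|\le\frac14$, let
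$$L(z)=\prod_{i\text{ in control}}(1+zY_{iR}),\qquad S=\sum_{i\text{ in control}}Y_{iR}.$$
The product $L(z)$ is the likelihood ratio for changing the control population to $\mathbf P_{t+z}$. Hence $\mathbb E_tL(z)=1$. By condition ii) of the fan and the definition of a $\theta$-test,
$$\mathbb E_t(1-L(z_0))_+\ge1-\alpha-\beta.$$
Also $L(z)\ge\exp(zS-2z^2W)$, because $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$.

Let $C_1$ be a large constant; we may assume $C_1|z_0|\le\frac14$. Except with probability $\eta$, we have $L(-C_1z_0)\le1/\eta$. If in addition $W\le(C_1z_0)^{-2}$, then $z_0S\ge-(2+\ln(1/\eta))/C_1$. In that case,
$$L(z_0)\ge\exp\Big(-\frac{2+\ln(1/\eta)}{C_1}-\frac2{C_1^2}\Big)\ge1-\eta$$
by the choice of $C_1$. It follows that
$$\Pi_t(W>c/\theta^2)\ge1-\alpha-\beta-2\eta.$$

Now draw $t$ uniformly from $I$. Its posterior density is proportional to $e^{\ell(t)}$, where $\ell(t)=\sum_i\ln(1+tb_{iR})$ and $-\ell''\ge W/2$. Let $\hat t$ maximize $\ell$ on $I$. Then $-(t-\hat t)\ell'(t)\ge W(t-\hat t)^2/2$ on $I$. Integration by parts gives
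$$\int_I-(t-\hat t)\ell'e^\ell\,dt=\int_Ie^\ell\,dt-\Big[(t-\hat t)e^\ell\Big]_{-r}^r\le\int_Ie^\ell\,dt .$$
So $\mathbb E[W(t-\hat t)^2]\le2$. By Markov's inequality, under the joint law of $t$ and the transcript,
$$\Pr\big(|t-\hat t|\le C\theta\big)\ge1-\alpha-\beta-3\eta.\tag{10}$$

**Step 2: Little information is collected in the hidden direction.** Fix $t$, and put
$$D_j=\sum_i\mathbb E_t[(\Delta X_{ij})^2\mid\tau_{j-1}].$$
The message of user $i$ in round $j$ contributes to $\Lambda$ the factor $1+V_{ij}$, where
$$V_{ij}=\frac{s\,\Delta X_{ij}}{1+sX_{i,j-1}}.$$
This variable has conditional mean zero, $|V_{ij}|\le\frac12$, and $V_{ij}^2\ge s^2(\Delta X_{ij})^2/2$.

For $|x|\le\frac12$ we have $\sqrt{1+x}\le1+x/2-x^2/16$. Using independence within each round, and conditioning successively on the rounds, we obtain
$$\mathbb E_t\Big[\sqrt\Lambda\,\exp\Big(\frac{s^2}{32}\sum_jD_j\Big)\Big]\le1.$$
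Put $\Gamma=32\ln(1/\eta)/s^2$. Since $1\le(1-\Lambda)_++\sqrt\Lambda$, this inequality and (9) give
$$\Pi_t\Big(\sum_jD_j>\Gamma\Big)\le2\gamma+2\eta.\tag{11}$$

**Step 3: The queries track $t$.** We measure the strength of round $j$ by
$$J_{ij}=\mathbb E_0[(\Delta b_{ij})^2\mid\tau_{j-1}],\qquad J_j=\sum_iJ_{ij}.$$
We will construct guesses $t_j\in I$, depending only on $\tau_{j-1}$, such that for every $t\in I$,
$$\Pi_t\Big(\sum_j(t-t_j)^2J_j>\Gamma'\Big)\le2\gamma+3\eta,\qquad\Gamma'=\frac{108\,\Gamma}{\kappa^2\eta}.\tag{12}$$

Write $a=a_{i,j-1}$ and $b=b_{i,j-1}$. Direct calculation gives
$$\Delta Y_{ij}=\frac{\Delta b_{ij}}{q_{i,j-1}q_{ij}},\qquad\Delta X_{ij}=\frac{\Delta a_{ij}+\psi_{ij}(t)\Delta b_{ij}}{q_{ij}},$$
where
$$\psi_{ij}(t)=\frac{\phi(t)-ta}{1+tb},\qquad\psi'_{ij}(t)=\frac{\phi'(t)(1+tb)-a-b\phi(t)}{(1+tb)^2}.$$
Call user $i$ *exposed* in round $j$ if $|a|>\kappa/2$. This does not depend on $t$. We treat the two kinds of users separately.

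*Unexposed users.* For these users, condition iii) gives $|\psi'_{ij}|\ge\kappa/3$ on $I$. Let $t_j$ minimize over $I$ the continuous function
$$\tilde D_j(t)=\sum_{i\text{ unexposed}}\mathbb E_0\big[(\Delta a_{ij}+\psi_{ij}(t)\Delta b_{ij})^2\mid\tau_{j-1}\big].$$
By Proposition 3 and the bounds on $q_{ij}$, we have $\tilde D_j(t)\le2D_j$. The expressions inside the square at $t$ and at $t_j$ differ by $(\psi_{ij}(t)-\psi_{ij}(t_j))\Delta b_{ij}$. Therefore
$$\frac{\kappa^2}9(t-t_j)^2\sum_{i\text{ unexposed}}J_{ij}\le2\tilde D_j(t)+2\tilde D_j(t_j)\le8D_j.\tag{13}$$

*Exposed users.* We show that there are few of these, and that each supplies bounded information in total. Let $\nu$ be the largest $j\in\{0,\dots,R\}$ with $D_1+\dots+D_j\le\Gamma$. This is a stopping time, because $D_{j+1}$ is determined by $\tau_j$. Thus
$$\sum_i\mathbb E_tX_{i\nu}^2=\mathbb E_t\sum_{j\le\nu}D_j\le\Gamma.$$
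Let $\sigma_i$ be the first $j$ with $|X_{ij}|>\kappa/3$, or infinity if there is none. The martingale maximal inequality gives $\sum_i\Pi_t(\sigma_i\le\nu)\le9\Gamma/\kappa^2$.

A user exposed in round $j$ has $|X_{i,j-1}|\ge0.4\kappa/1.01>\kappa/3$, so $\sigma_i<j$. Moreover, $J_{ij}\le2\mathbb E_t[(\Delta Y_{ij})^2\mid\tau_{j-1}]$. Since $Y_{ij}$ is a martingale with $Y_{ij}^2\le2$, the conditional expectation of $\sum_{j>\sigma_i}J_{ij}$ at time $\sigma_i$ is at most $4$. The event $\{\sigma_i\le\nu\}$ is known at that time. Hence
$$\mathbb E_t\sum_{j\le\nu}\ \sum_{i\text{ exposed}}J_{ij}\le36\,\Gamma/\kappa^2.\tag{14}$$

Combining (13), (14), and $|t-t_j|\le1$ gives
$$\mathbb E_t\sum_{j\le\nu}(t-t_j)^2J_j\le108\,\Gamma/\kappa^2.$$
By (11), $\Pi_t(\nu<R)\le2\gamma+2\eta$. Markov's inequality now gives (12).

**Step 4: Tracking limits how finely $t$ can be located.** Let $\pi_j(t)$ be the conditional density of round $j$ under $\Pi_t$ relative to $\Pi_0$:
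$$\pi_j(t)=\prod_i\Big(1+\frac t{1+tb_{i,j-1}}\,\Delta b_{ij}\Big).$$
For $t,t'\in I$, the $\chi^2$ divergence between the two laws of the message of user $i$ is at most $2(t-t')^2J_{ij}$. By independence,
$$\mathbb E_t\big[\pi_j(t)/\pi_j(t')\mid\tau_{j-1}\big]\le e^{2(t-t')^2J_j}.$$
Let $t'_j\in I$ be any functions of $t$ and $\tau_{j-1}$. Successive conditioning and Markov's inequality show that, except with $\Pi_t$-probability $\eta$,
$$\prod_j\pi_j(t)\le\frac1\eta\exp\Big(2\sum_j(t-t'_j)^2J_j\Big)\prod_j\pi_j(t'_j).\tag{15}$$

We give two choices of a number $M$ and a probability density $\varrho$ with respect to $\Pi_0$. Neither depends on $t$, and each satisfies
$$\Pi_t\Big(\prod_j\pi_j(t)>M\varrho\Big)\le2\gamma+4\eta\quad\text{for all }t\in I.\tag{16}$$

The first choice is $\varrho=\prod_j\pi_j(t_j)$ and $M=e^{2\Gamma'}/\eta$. Here (16) follows from (12) and (15).

For the second choice, put $Q=\sqrt{1+\Gamma'/R}$. Let $(w_l)_{l\in\mathbb Z}$ be probability weights proportional to $e^{-|l|/Q}$, so that $w_l\ge e^{-|l|/Q}/(3Q)$. Let $t_{jl}$ be the point of $I$ nearest to $t_j+l/\sqrt{J_j}$, with $t_{jl}=t_j$ if $J_j=0$. Define
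$$\varrho=\prod_j\sum_lw_l\,\pi_j(t_{jl}).$$
Let $l_j$ be $(t-t_j)\sqrt{J_j}$ rounded toward zero, and put $t'_j=t_{jl_j}$. Then $(t-t'_j)^2J_j\le1$. Outside the event in (12), the Cauchy–Schwarz inequality gives $\sum_j|l_j|\le\sqrt{R\Gamma'}\le RQ$. Hence
$$\varrho\ge(3eQ)^{-R}\prod_j\pi_j(t'_j).$$
Together with (15), this gives (16) with $M=(3e^3Q)^R/\eta$.

Finally, draw $t$ uniformly from $I$. By (10) and (16), the events $|t-\hat t|\le C\theta$ and $\prod_j\pi_j(t)\le M\varrho$ hold together with probability at least $\delta-7\eta=\eta$. Since $\hat t$ and $\varrho$ depend only on the transcript,
$$\eta\le\frac1{2r}\int_I\mathbb E_0\big[M\varrho\,\mathbf 1\{|t-\hat t|\le C\theta\}\big]\,dt\le\frac{CM\theta}r.$$
Substituting the two values of $M$, with $\Gamma'=C/s^2$, proves both bounds. ∎

## Appendix C: Proof to Theorem 4

A 1-Lipschitz density on $[0,1]$ takes values in $[\frac12,\frac32]$. Its median $y^*$ therefore lies in $[\frac13,\frac23]$. Let $F$ be the distribution function.

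**Upper bound.** Start from $y_0=\frac12$. In round $j$, query $\mathbf 1\{x\le y_{j-1}\}$ with precision $p_j=(16/9)^j$, obtaining $\hat F_j$. Let $y_j$ be $y_{j-1}-\hat F_j+\frac12$, clipped to $[0,1]$.

The density bounds give $|y-F(y)+\frac12-y^*|\le|y-y^*|/2$. So, in $L^2$ norm,
$$\|y_j-y^*\|\le\tfrac12\|y_{j-1}-y^*\|+(3/4)^j.$$
By induction, $\|y_j-y^*\|\le3(3/4)^j$. Stop at the first $R$ for which this bound is at most $c\theta$. Reject when the two final estimates differ by at least $\theta/2$. For a small constant $c$, Chebyshev's inequality shows that this is a $\theta$-test. It has the stated numbers of rounds and users.

The simulator knows $y^*$ and has $k\ge27$ records, with empirical distribution $\hat{\mathbf P}$. Put $h=k^{-1/3}$. For $y\ne y^*$, let $U_y$ be the interval that starts at $y^*$, extends toward $y$, and has length $\max(h,|y-y^*|)$. Define
$$\tilde F(y)=\frac12+(y-y^*)\,\frac{\hat{\mathbf P}(U_y)}{|U_y|},$$
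clipped to $[0,1]$, and let $\tilde F(y^*)=\frac12$.

The last fraction estimates the average density between $y^*$ and $y$. Its bias is at most $h$ and its variance is at most $3/(2kh)$. Hence, for every $y$,
$$\mathbb E(\tilde F(y)-F(y))^2\le\tfrac52\,k^{-2/3}(y-y^*)^2 .$$

The simulator runs the test with $\tilde F$ in place of $F$. By Proposition 2 and the chain rule, the KL divergence of the real run from this run, averaged over the simulator's records, is at most
$$5k^{-2/3}\sum_{j\le R}p_j\|y_{j-1}-y^*\|^2\le80\,R\,k^{-2/3}.$$
By Pinsker's and Jensen's inequalities, some $k=O(R^{3/2})$ makes the TV distance at most $\gamma/2$ for each population.

**Lower bound.** Use the centered coordinate $y=x-\frac12$, and let $\mathbf P_0$ be uniform. Let $\xi_0$ be the even, piecewise linear function that takes the values $1,1,-1,0$ at $0,\frac14,\frac12,1$ and vanishes beyond $1$. It is 8-Lipschitz and has integral zero on each half-line.

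For $0<h\le\frac12$, put
$$\zeta(y)=y,\quad\xi(y)=\xi_0(y/h),\quad\phi(t)=t,\quad s=\frac h{16},\quad r=\frac h{100}.$$
The densities of $\mathbf P_t$ and $\mathbf P'_t$ are 1-Lipschitz. For $|y|\le h/4$, their distribution functions satisfy
$$F_{\mathbf P_t}(y)-\tfrac12=y+\tfrac t2\big(y^2-\tfrac14\big),\qquad F_{\mathbf P'_t}(y)-\tfrac12=(1+s)\big(F_{\mathbf P_t}(y)-\tfrac12\big).$$
The median $y^*$ of $\mathbf P_t$ solves $t=8y^*/(1-4y^{*2})$, so $|y^*|\le r/8\le h/4$. It is therefore also the median of $\mathbf P'_t$. On this range, $0<dt/dy^*\le9$. We have thus constructed a $(\frac19,r,s)$-fan. Moreover,
$$\chi^2(\mathbf P'_t\|\mathbf P_t)\le4s^2(2h+r^2)\le h^3.$$

If a $\theta$-test has surplus at most $k$, Proposition 5 applies with $h=c(k+1)^{-1/3}$. It gives $1/\theta\le Ch^{-1}e^{C/h^2}$. Hence $\ln(1/\theta)\le C(k+1)^{2/3}$, that is, $k=\Omega(\ln^{3/2}(1/\theta))$ for small $\theta$. ∎
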